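# Minimax Learning Rates of Sparse Multi-Kernel SVMs for Every Bernstein Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of the support vector machine (SVM) problem with a sparse multi-kernel representation. With $n$ observations, $s$ active kernels among $M$, eigenvalue decay $\ell^{-1/\tau}$ and Bernstein parameter $\kappa\ge1$, the optimal excess hinge risk within the multi-kernel class is of order
$$\Big(\frac{s^{1+\tau}}{n}\Big)^{\frac{\kappa}{2\kappa-1+\tau}}+\Big(\frac{s\log(eM/s)}{n}\Big)^{\frac{\kappa}{2\kappa-1}}.$$
For every $\kappa>1$, the first term is polynomially smaller than the one proved by Lv, Wang, Liu and Liu. The rate is attained by solving $O(\log^2n)$ convex programs, without knowledge of $\kappa$, $\tau$ or $s$. No sup-norm condition is used, and the Bernstein condition is needed only locally. If exhaustive search is allowed, the correlation condition can be dropped too. We also show that the earlier tuning of the estimator cannot attain this rate.

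## 1 Introduction

The SVM fits a function from a reproducing kernel Hilbert space (RKHS) by minimizing the hinge loss $\phi(t)=(1-t)_+$. Multiple kernel learning (MKL) [2] lets the data choose among kernels $K_1,\dots,K_M$. When $M$ is large and few kernels matter, this framework contains high-dimensional linear and additive classification as special cases.

Let $\mathcal H_m$ be the RKHS of $K_m$, and put
$$\mathcal H^M=\Big\{f=\sum_{m=1}^Mf_m:\ f_m\in\mathcal H_m\Big\},\qquad \mathbb B^M=\{f\in\mathcal H^M:\ \max_m\|f_m\|_{K_m}\le1\}.$$
For a random pair $(X,Y)$ with $Y\in\{-1,1\}$, define
$$\mathcal E(f)=\mathbb E\,\phi(Yf(X)),\qquad f^*\in\arg\min_{\mathbb B^M}\mathcal E,\qquad \Delta(f)=\mathcal E(f)-\mathcal E(f^*).$$

Lv et al. [1] studied a Lasso-type SVM $\hat f$ when $f^*$ has $s$ nonzero components. They imposed a Bernstein condition (A), a spectral condition (B), a sup-norm condition (C) and a correlation condition (D). Their main theorem then bounds $\Delta(\hat f)$ by a multiple of
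$$\Big(sn^{-\frac1{1+\tau}}+\frac{s\log M}{n}\Big)^{\frac{\kappa}{2\kappa-1}}\simeq\Big(\frac{s^{1+\tau}}n\Big)^{\frac{\kappa}{(2\kappa-1)(1+\tau)}}+\Big(\frac{s\log M}{n}\Big)^{\frac{\kappa}{2\kappa-1}}.\tag{1}$$

We replace (1), at confidence $1-\delta$, by
$$\mathfrak R(\delta)=\Big(\frac{s^{1+\tau}}{n}\Big)^{\frac{\kappa}{2\kappa-1+\tau}}+\Big(\frac{s\log(eM/(s\delta))}{n}\Big)^{\frac{\kappa}{2\kappa-1}}.\tag{2}$$
The denominator of the first exponent drops by $2\tau(\kappa-1)$. For example, when $\kappa=2$ and $\tau=1/2$, the rate $n^{-4/9}$ becomes $n^{-4/7}$. When $\kappa=1$ the rates agree, and our gain lies in the assumptions.

Theorem 1 and Corollary 1 give (2) without Condition C and with a local form of Condition A. Theorem 2 attains (2) adaptively, and also without Condition D. Theorem 3 gives the matching minimax lower bound. Theorem 4 shows that (1) is the true worst-case rate of the earlier tuning, so a sharper analysis alone could not have produced (2).

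**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_n$ for the population and empirical $L_2$ norms, and $\mathcal E_n$ for the empirical risk on $n$ i.i.d. observations. An element of $\mathcal H^M$ always comes with its components, and $f_S$ keeps those indexed by $S$. The relation $\simeq$ means equality up to constant factors. The constants $c,C>0$ may change from line to line and never depend on $n$, $s$ or $M$.

## 2 Preliminaries and Algorithms

The kernels are measurable, the spaces $\mathcal H_m$ are separable, and $K_m(x,x)\le1$. Hence $\|h\|_\infty\le\|h\|_{K_m}$ on $\mathcal H_m$. Let $T_m$ be the integral operator of $K_m$ on $L_2$, with eigenvalues $\mu^{(m)}_1\ge\mu^{(m)}_2\ge\cdots$. We measure complexity by the effective dimensions
$$d_m(\gamma)=\sum_{\ell\ge1}\frac{\mu_\ell^{(m)}}{\mu_\ell^{(m)}+\gamma},\qquad d(\gamma)=\max_m d_m(\gamma).$$
Fix $\delta\in(0,1)$, and put $L=\log(4M/\delta)$ and $C_0=500^2$. Constants are not optimized. Let $\epsilon_m>0$ solve $n\epsilon_m^2=C_0(d_m(\epsilon_m^2)+L)$.

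The estimator of [1], whose penalty comes from [3], is the group Lasso
$$\hat f\in\arg\min_{f\in\mathbb B^M}\Big\{\mathcal E_n(f)+\sum_{m=1}^M\lambda_m\sqrt{\|f_m\|_n^2+\gamma_m\|f_m\|_{K_m}^2}\Big\}.\tag{3}$$
We call deterministic positive parameters *admissible* if
$$\min\{\lambda_m^2,\gamma_m\}\ge C_0\,\frac{d_m(\gamma_m)+L}{n}\qquad\text{for all }m.\tag{4}$$
This forces $\gamma_m\ge\epsilon_m^2$. The tuning of [1] corresponds to the balanced choice $\lambda_m^2\simeq\gamma_m\simeq\epsilon_m^2$. Condition (4) also permits $\lambda_m\ll\epsilon_m$, provided $\gamma_m$ is larger. This matters because a flatter risk amplifies the shrinkage bias caused by $\lambda_m$.

For adaptation we use the minmax median-of-means selector of [13], which builds on [12]. Take candidates $f^{(1)},\dots,f^{(N)}$ and $n$ fresh observations. Let $J$ be the smallest odd integer at least $8\log(N/\delta)$, and form $J$ disjoint blocks of size $\lfloor n/J\rfloor$. Let $\mathrm{Med}(i,j)$ be the median, over blocks, of the empirical risk of $f^{(i)}$ minus that of $f^{(j)}$. The *selector* returns a candidate $f^{(i)}$ minimizing $\max_j\mathrm{Med}(i,j)$. If $J>n$, it returns $f^{(1)}$.

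**Algorithm 1** ($2n$ observations). On the first sample, solve (3) with common parameters $(\lambda,\gamma)$ for all $\lambda^2,\gamma\in\{2^{-j}:0\le j\le\log_2n\}$. Apply the selector to these solutions on the second sample.

**Algorithm 2** ($3n$ observations). On the first sample, for each nonempty $U\subset\{1,\dots,M\}$, minimize $\mathcal E_n$ over the elements of $\mathbb B^M$ supported in $U$. On the second sample, select one of these minimizers for each size $|U|$. On the third, select among the $M$ winners.

## 3 Main Results

We keep the labels of [1], so there is no Assumption C.

**Assumption A** (Local Bernstein condition). There are $\kappa\ge1$ and $c_0\in(0,1]$ such that $\Delta(f)\ge c_0\|f-f^*\|_2^{2\kappa}$ for all $f\in\mathbb B^M$ with $\|f-f^*\|_2\le1$.

In [1] this inequality is required on all of $\mathbb B^M$. Since $\Delta(f)\le\|f-f^*\|_2$, that version bounds the $L_2$ diameter of $\mathbb B^M$ in terms of $c_0$. It therefore fails for large $M$ in additive models with i.i.d. covariates and a common kernel, where the diameter grows at least like $\sqrt M$. Local Bernstein conditions were used for a similar reason in [11].

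**Assumption B** (Spectral condition). There are $\tau\in(0,1)$ and $c_1>0$ such that $\mu^{(m)}_\ell\le c_1\ell^{-1/\tau}$ for all $\ell,m$.

Let $\bar f\in\mathbb B^M$ be supported in a nonempty set $S$. Define $\Gamma(\bar f,S)$ as the largest $\Gamma\in[0,1]$ such that $\Gamma\sum_{m\in S}\|h_m\|_2^2\le\|h\|_2^2$ whenever $\bar f+h\in\mathbb B^M$ and
$$\sum_{m=1}^M\lambda_m\sqrt{\|h_m\|_2^2+\epsilon_m^2\|h_m\|_{K_m}^2}\le8\sum_{m\in S}\lambda_m\|h_m\|_2.\tag{5}$$
Only the ratios of the $\lambda_m$ enter this definition.

**Assumption D** (Correlation condition). With equal $\lambda_m$, we have $\Gamma(f^*,S)\ge c_3>0$.

**Remark.** Take $\delta=M^{-A}$, as in [1]. The inequality $\mu\wedge u^2\le(u^2+\gamma)\mu/(\mu+\gamma)$ gives $(n^{-1}\sum_\ell\mu^{(m)}_\ell\wedge u^2)^{1/2}\le\epsilon_mu+\epsilon_m^2$. So the quantity $\epsilon(K_m)$ of [1] is at most $\epsilon_m$. Our cone (5) therefore lies inside theirs for any cone constant of at least $8$, and the new tuning needs no stronger correlation condition.

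### 3.1 Oracle Rates

Put $\Psi(x)=c_0(x/c_0)^{2\kappa/(2\kappa-1)}$. The first theorem allows arbitrary spectra and does not require $f^*$ to be sparse.

**Theorem 1.** *Suppose that Assumption A and (4) hold. Fix $\bar f\in\mathbb B^M$ supported in $S\neq\emptyset$, and suppose that*
$$x:=4\Big(\frac{\sum_{m\in S}\lambda_m^2}{\Gamma(\bar f,S)}\Big)^{1/2}\le c_0 .$$
*Then, with probability at least $1-\delta$,*
$$\Delta(\hat f)\le8\Delta(\bar f)+5\Psi(x)+20\sum_{m\in S}\lambda_m\sqrt{\gamma_m}.$$
*If the Bernstein inequality holds on all of $\mathbb B^M$, the restriction $x\le c_0$ is unnecessary.*

From now on, $f^*$ is supported in a set $S$ of size $s\ge1$. Define the critical radius $r_n$ as the unique positive solution of
$$n\,r^{4\kappa-2}=s\big(d(r^2/s)+L\big).\tag{6}$$
In this section, $c$ and $C$ depend only on the constants in the assumptions invoked.

**Corollary 1.** *Suppose that Assumptions A and D hold and $r_n\le c$. Choose common parameters with*
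$$\lambda^2\in[1,2]\cdot\frac{C_0r_n^{4\kappa-2}}s,\qquad\gamma\in[1,2]\cdot\frac{C_0r_n^2}s.$$
*Then, with probability at least $1-\delta$,*
$$c_0\|\hat f-f^*\|_2^{2\kappa}\le\Delta(\hat f)\le Cr_n^{2\kappa}.$$
*Moreover, Assumption B alone implies $r_n^{2\kappa}\le C\,\mathfrak R(\delta)$ whenever $\mathfrak R(\delta)\le1$.*

This tuning depends on $\kappa$, $s$ and the spectra. The two algorithms need none of them.

**Theorem 2.** *Suppose that Assumption A holds and $n\ge3$. Put $\bar r_n=r_n\vee(n^{-1}\log\log n)^{1/(4\kappa-2)}$.*

*(a) If Assumption D holds and $\bar r_n\le c$, the output $\tilde f$ of Algorithm 1 satisfies, with probability at least $1-2\delta$,*
$$c_0\|\tilde f-f^*\|_2^{2\kappa}\le\Delta(\tilde f)\le C\bar r_n^{2\kappa}.$$

*(b) If $r_n\le c$, then with no correlation condition the output $\tilde f$ of Algorithm 2 satisfies, with probability at least $1-3\delta$,*
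$$c_0\|\tilde f-f^*\|_2^{2\kappa}\le\Delta(\tilde f)\le Cr_n^{2\kappa}.$$

*Under Assumption B and $\mathfrak R(\delta)\le c$, both bounds are at most $C\,\mathfrak R(\delta)$.*

Algorithm 1 solves $O(\log^2n)$ convex programs. Algorithm 2 takes exponential time, and serves to show that Assumption D is statistically unnecessary.

### 3.2 Relative Classification Error

Let $\mathcal R$ denote the misclassification error and $f_c$ the Bayes rule. Zhang's inequality [17] states that $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_c)$ for every measurable $f$. It yields the following improvement of Theorem 2 of [1].

**Corollary 2.** *In either case of Theorem 2, under Assumption B and $\mathfrak R(\delta)\le c$, with the probability stated there,*
$$\mathcal R(\operatorname{sgn}\tilde f)-\mathcal R(f_c)\le C\,\mathfrak R(\delta)+\mathcal E(f^*)-\mathcal E(f_c).$$

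Our optimality claims concern the hinge risk and the estimation error, and not this last bound.

### 3.3 Related Work

**I. Single kernel learning.** The exponent $\kappa/(2\kappa-1+\tau)$ is familiar from classification under margin and complexity conditions [15, 16], and [1] quotes it in its own comparison with earlier work. We obtain it for sparse MKL, with the exact dependence on $s$ and $M$, and prove it optimal for the hinge loss under the $L_2$ Bernstein condition.

**II. Multiple kernel learning.** For losses with quadratic growth, the rate (2) with $\kappa=1$ is known [4, 5, 6]. The quantile loss is treated in [9]. The idea of trading the empirical-norm penalty against the smoothness penalty, as in (4), is due to work on least squares, notably by Suzuki and Sugiyama [6] and Tan and Zhang [7]. We use it to compensate for the flatness of the risk. Haris et al. [8] allow a general margin function, but couple the two penalties as $(\lambda,\lambda^2)$.

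**III. High-dimensional learning.** Alquier et al. [10] and Chinot et al. [11] develop general theories for penalized Lipschitz losses under Bernstein conditions. Zhao and Liu [18] obtain rates no faster than $n^{-1/2}$ for the sparse additive SVM. Abramovich [19] studies misclassification under a sparse additive logistic model, which is a different assumption.

| Result | Conditions | Computation | Rate | Minimax for $\kappa>1$ |
|---|---|---|---|---|
| Lv et al. [1] | global A, B, C, D | group Lasso | (1) | no |
| Theorem 2(a) | local A, B, D | $O(\log^2n)$ group Lassos | (2) | yes |
| Theorem 2(b) | local A, B | exhaustive search | (2) | yes |

## 4 Lower Bounds

The lower bounds hold for a partially linear additive model built from any centered kernel.

Let $k$ be a kernel on a probability space $(\mathcal Z,\nu)$ satisfying the conventions of Section 2. Assume that its RKHS consists of $\nu$-centered functions. Denote its eigenvalues by $\mu_\ell$, with $\mu_1>0$. Let $X=(V,Z_3,\dots,Z_M)$ have independent coordinates, with $V$ uniform on $[-2,2]$ and $Z_m\sim\nu$. Set
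$$K_1=K_2=vv'/4,\qquad K_m=k(z_m,z_m')\quad(m\ge3).\tag{7}$$
The linear kernel is listed twice so that $\mathbb B^M$ contains the function $v$, which crosses both margins $\pm1$.

For $3\le s\le M$, let $\mathcal P$ be the class of distributions with this marginal that have two properties:

- The risk $\mathcal E$ has a minimizer $f^*$ over all of $\mathcal H^M$ which lies in $\mathbb B^M$ and has at most $s$ nonzero components.
- Assumption A holds with $(\kappa,c_0)$, and Assumption D holds with $c_3=1$.

**Theorem 3.** *For every $\kappa\ge1$ there are $c_0,c>0$, depending only on $\kappa$, with the following property. Let $0<r\le c$ satisfy one of the conditions*

*(i) $r^2\le cs\mu_\ell$ and $nr^{4\kappa-2}\le cs\ell$ for some $\ell\ge1$;*

*(ii) $r^2\le c\mu_1$ and $nr^{4\kappa-2}\le c\mu_1^{2\kappa-1}s\log(eM/s)$.*

*Then every estimator $\tilde f$ based on $n$ observations satisfies*
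$$\sup_{P\in\mathcal P}P^n\big(\|\tilde f-f^*\|_2\ge r/2\big)\ge1/4.$$
*If $\tilde f$ takes values in $\mathbb B^M$, then $\Delta(\tilde f)\ge c_0(r/2)^{2\kappa}$ on the same event.*

**Corollary 3.** *Fix $\kappa$, $k$ and $\delta$, and let constants depend on them.*

*(a) If $\mu_\ell\simeq\ell^{-1/\tau}$ and $\mathfrak R(\delta)\le c$, then Theorem 3 applies with $r^{2\kappa}\simeq\mathfrak R(\delta)$.*

*(b) Suppose that $\sum_\ell\mu_\ell/(\mu_\ell+\gamma)\le C\,\#\{\ell:\mu_\ell\ge\gamma\}$ for $0<\gamma\le\mu_1$. If $s\le\sqrt M$ and $r_n\le c$, then Theorem 3 applies with $r\simeq r_n$.*

Thus (2) is the minimax rate of $\|\tilde f-f^*\|_2^{2\kappa}$ over all estimators, and of $\Delta(\tilde f)$ over $\mathbb B^M$-valued estimators. Part (b) also covers finite-rank kernels and exponentially decaying spectra. For fixed $M$, Lemma 1 below shows that $\mathcal P$ satisfies the global Bernstein condition with a smaller constant. So the exponent of $n$ is optimal under that condition too.

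The next result shows that the term $\Psi(x)$ in Theorem 1 is sharp.

**Theorem 4.** *In the design (7), with $c_0$ as in Theorem 3, take admissible parameters such that $\lambda_1,\lambda_2\le\lambda\le\min_{m\ge3}\lambda_m$, $\gamma_1,\gamma_2\le1$ and $s\lambda^2\le c$. Then for some $P\in\mathcal P$, with probability at least $1-\delta$,*
$$\Delta(\hat f)\ge c\,(s\lambda^2)^{\kappa/(2\kappa-1)}.$$
*Here $c$ depends only on $\kappa$ and $\mu_1$.*

If $\mu_\ell\simeq\ell^{-1/\tau}$, the balanced tuning has $\lambda^2=\epsilon_3^2\simeq n^{-1/(1+\tau)}+L/n$. Theorem 4 then gives a lower bound of order (1).

## 5 Conclusion

The sparse multi-kernel SVM problem has minimax rate (2) for every Bernstein parameter. A Lasso-type SVM attains it once its two regularization parameters are chosen separately. The sup-norm condition can be removed, and the correlation condition is used only to obtain an efficient algorithm.

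# Appendix

Appendix A derives the upper bounds from a basic inequality, Proposition 1, which is proved in Appendix B. Appendix C constructs distributions with a prescribed hinge minimizer and proves the lower bounds.

## Appendix A: Proofs of the Upper Bounds

**Lemma 1.** *Under Assumption A, for all $f\in\mathbb B^M$ and $0<x\le c_0$,*
$$x\|f-f^*\|_2\le\Delta(f)+\Psi(x),\qquad \Delta(f)\ge c_0\min\{\|f-f^*\|_2^{2\kappa},\|f-f^*\|_2\}.$$
*In particular, $\Delta(f)\le c_0$ implies $c_0\|f-f^*\|_2^{2\kappa}\le\Delta(f)$. Under the global Bernstein condition, the first inequality holds for all $x>0$.*

*Proof.* Put $u=(x/c_0)^{1/(2\kappa-1)}$. If $\|f-f^*\|_2\le u$, then $x\|f-f^*\|_2\le xu=\Psi(x)$. Otherwise, apply the Bernstein condition at the point of the segment $[f^*,f]$ at distance $u$ from $f^*$. Convexity gives $\Delta(f)\ge c_0u^{2\kappa-1}\|f-f^*\|_2=x\|f-f^*\|_2$. The same argument with $u=1$ gives the second inequality. ∎

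**Lemma 2** (Bousquet [22]). *Let $Z=\sup_\varphi|n^{-1}\sum_i\varphi(W_i)-\mathbb E\varphi|$, with i.i.d. $W_i$, over a separable class with $|\varphi|\le B$ and $\mathbb E\varphi^2\le\sigma^2$. For $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le2\mathbb EZ+\sigma\sqrt{2t/n}+3Bt/n.$$

We also use symmetrization and contraction [23]. For fixed $\bar f$, a class $\mathcal G$ and independent Rademacher signs $\xi_i$, they give
$$\mathbb E\sup_{h\in\mathcal G}\big|(\mathcal E_n-\mathcal E)(\bar f+h)-(\mathcal E_n-\mathcal E)(\bar f)\big|\le4\,\mathbb E\sup_{h\in\mathcal G}\Big|\frac1n\sum_i\xi_ih(X_i)\Big|.\tag{8}$$

The next lemma adapts the argument of [13] to Assumption A.

**Lemma 3.** *Suppose that Assumption A holds, the candidates are fixed elements of $\mathbb B^M$, and $x=\sqrt{128J/n}\le c_0$. With probability at least $1-\delta$, the selected candidate has excess risk at most $3\min_j\Delta(f^{(j)})+2\Psi(x)$.*

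*Proof.* Write $\Delta_j=\Delta(f^{(j)})$, and let the index $o$ minimize it. Each block has at least $n/(2J)$ points. By Chebyshev's inequality, a block estimate of $\Delta_j-\Delta_o$ errs by more than $\frac x4\|f^{(j)}-f^{(o)}\|_2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le\delta/N$. Hence, by Lemma 1, with probability at least $1-\delta$,
$$|\mathrm{Med}(j,o)-(\Delta_j-\Delta_o)|\le\tfrac14(\Delta_j+\Delta_o)+\tfrac12\Psi(x)\quad\text{for all }j.$$
Since $\mathrm{Med}$ is antisymmetric and $\Delta_j\ge\Delta_o$, we get $\max_j\mathrm{Med}(o,j)\le\frac12\Delta_o+\frac12\Psi(x)$. The selected index $i$ therefore satisfies
$$\tfrac34\Delta_i-\tfrac54\Delta_o-\tfrac12\Psi(x)\le\mathrm{Med}(i,o)\le\tfrac12\Delta_o+\tfrac12\Psi(x).$$
Rearranging proves the claim. ∎

Put $|h|_m^2=\|h\|_2^2+\gamma_m\|h\|_{K_m}^2$ and $\Omega(h)=\sum_m\lambda_m|h_m|_m$.

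**Proposition 1.** *Assume (4). Fix $R>0$ and $\bar f\in\mathbb B^M$ supported in $S$. Let $h=\min\{1,R/\Omega(\hat f-\bar f)\}(\hat f-\bar f)$. With probability at least $1-\delta$,*
$$\Delta(\bar f+h)+\tfrac34\Omega(h)\le\Delta(\bar f)+R/4+2\Omega(h_S).\tag{9}$$

Shrinking $\hat f$ toward $\bar f$ in this way is the convexity device of [14].

**Proof of Theorem 1.** Put $\beta=\sum_{m\in S}\lambda_m\sqrt{\gamma_m}$, and apply Proposition 1 with
$$R=3\big(3\Delta(\bar f)+2\Psi(x)+8\beta\big).$$
Let $f=\bar f+h\in\mathbb B^M$ and $\Lambda=\sum_{m\in S}\lambda_m\|h_m\|_2$. Since $\|h_m\|_{K_m}\le2$, we have $\Omega(h_S)\le\Lambda+2\beta$.

If (5) fails, then $2\Lambda\le\Omega(h)/4$, because $\gamma_m\ge\epsilon_m^2$. If (5) holds, then the Cauchy–Schwarz inequality, the definition of $\Gamma$ and Lemma 1 give
$$2\Lambda\le\tfrac x2\|h\|_2\le\tfrac x2\big(\|f-f^*\|_2+\|\bar f-f^*\|_2\big)\le\tfrac12\Delta(f)+\tfrac12\Delta(\bar f)+\Psi(x).$$
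In either case, (9) yields
$$\Delta(f)+\Omega(h)\le3\Delta(\bar f)+2\Psi(x)+8\beta+R/2=5R/6.$$
Thus $\Omega(h)<R$, which forces $f=\hat f$. The bound $\Delta(\hat f)\le5R/6$ proves the theorem. ∎

**Proof of Corollary 1.** Since $r_n\le1$ and $\gamma\ge r_n^2/s$, equation (6) gives
$$\min\{\lambda^2,\gamma\}\ge C_0r_n^{4\kappa-2}/s\ge C_0(d(\gamma)+L)/n.$$
So (4) holds. Apply Theorem 1 with $\bar f=f^*$, noting that $x\le4\sqrt{2C_0/c_3}\,r_n^{2\kappa-1}$ and $s\lambda\sqrt\gamma\le2C_0r_n^{2\kappa}$. This bounds $\Delta(\hat f)$, and Lemma 1 gives the estimation bound.

Under Assumption B,
$$d(\gamma)\le\int_0^\infty\min\{1,c_1u^{-1/\tau}/\gamma\}\,du=\frac{(c_1/\gamma)^\tau}{1-\tau}.$$
By (6), either $r_n^{4\kappa-2+2\tau}\le Cs^{1+\tau}/n$ or $r_n^{4\kappa-2}\le2sL/n$. Write $L=\log(4M/(s\delta))+\log s$. The contribution of $\log s$ is absorbed by the first term of (2), because $s\log s\le s^{1+\tau}/\tau$ and $s^{1+\tau}\le n$. ∎

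**Proof of Theorem 2.** (a) For small $r_n$, both $C_0r_n^{4\kappa-2}/s$ and $C_0r_n^2/s$ lie in $[1/n,1]$. So the grid contains a pair covered by Corollary 1. The selector has $J\le C(L+\log\log n)\le Cn\bar r_n^{4\kappa-2}$. Apply Lemma 3 conditionally on the first sample.

(b) Write $r=r_n$, $\gamma=r^2/s$ and $A=27/c_0$. Let $\mathcal G$ consist of the $h$ supported in $S$ with $f^*+h\in\mathbb B^M$ and $\|h\|_2\le Ar$. Let $Z$ be the supremum on the left of (8), with $\bar f=f^*$.

The feature $F(x)=(K_m(x,\cdot))_{m\in S}$ takes values in $\bigoplus_{m\in S}\mathcal H_m$. Its second-moment operator $\Sigma$ has the same nonzero eigenvalues as $T_S=\sum_{m\in S}T_m$. Since $T_S\succeq T_m$,
$$\mathbb E\|(\Sigma+\gamma)^{-1/2}F(X)\|^2=\sum_{m\in S}\operatorname{tr}\big(T_m(T_S+\gamma)^{-1}\big)\le s\,d(\gamma)\le nr^{4\kappa-2}.$$
On $\mathcal G$ we have
$$\|(\Sigma+\gamma)^{1/2}h\|^2=\|h\|_2^2+\gamma\sum_{m\in S}\|h_m\|_{K_m}^2\le5A^2r^2.$$
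By (8) and the Cauchy–Schwarz inequality, $\mathbb EZ\le4\sqrt5Ar^{2\kappa}$. Also $\|h\|_\infty\le2s$ on $\mathcal G$, and $sL/n\le r^{4\kappa-2}\le r^{2\kappa}$. Lemma 2 with $t=L$ now gives $Z\le26Ar^{2\kappa}$ with probability at least $1-\delta$.

Take $c\le1/A$. If $h\in\mathcal G$ and $\|h\|_2=Ar$, then $\Delta(f^*+h)\ge c_0A^2r^{2\kappa}>Z$, so $\mathcal E_n(f^*+h)>\mathcal E_n(f^*)$. By convexity, the empirical minimizer for $U=S$ lies in $f^*+\mathcal G$. Its excess risk is therefore at most $Z$.

The selection among sets of size $s$ and the final selection both have $J\le CsL\le Cnr^{4\kappa-2}$. Two applications of Lemma 3 give $\Delta(\tilde f)\le Cr^{2\kappa}$.

In both parts, Lemma 1 gives the estimation bound. The final assertion follows from Corollary 1 and $(n^{-1}\log\log n)^{\kappa/(2\kappa-1)}\le Cn^{-\kappa/(2\kappa-1+\tau)}$. ∎

## Appendix B: Proof of Proposition 1

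Put $\theta=1/500$ and $d_m=d_m(\gamma_m)$. By (4),
$$(d_m+L)/n\le\theta^2\min\{\lambda_m^2,\ \gamma_m,\ \lambda_m\sqrt{\gamma_m}\}.\tag{10}$$
Let $\Sigma_m$ be the second-moment operator of $K_m(X,\cdot)$, and set $\Phi_m(x)=(\Sigma_m+\gamma_m)^{-1/2}K_m(x,\cdot)$. The functions with $|h|_m\le1$ are those of the form $\langle u,\Phi_m(\cdot)\rangle$ with $\|u\|_{K_m}\le1$. Moreover, $\|\Phi_m(x)\|^2\le1/\gamma_m$ and $\mathbb E\|\Phi_m(X)\|^2=d_m$.

*Step 1: comparison of norms.* Let $U_m=\sup_{|h|_m\le1}\big|\|h\|_n^2-\|h\|_2^2\big|$. This is the operator norm of the centered empirical mean of $\Phi_m\otimes\Phi_m$. Bounding it by the Hilbert–Schmidt norm gives $\mathbb EU_m\le\sqrt{d_m/(n\gamma_m)}\le\theta$.

On this class, $h^2\le1/\gamma_m$ and $\mathbb Eh^4\le1/\gamma_m$. By Lemma 2 with $t=L$ and (10), $\max_mU_m\le7\theta$ with probability at least $1-\delta/4$. On this event, the penalty $\Omega_n$ in (3) satisfies $\frac34\Omega\le\Omega_n\le\frac54\Omega$.

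*Step 2: the Rademacher process.* Let $W_m=\sup_{|h|_m\le1}|n^{-1}\sum_i\xi_ih(X_i)|$. Then $\mathbb EW_m\le\sqrt{d_m/n}\le\theta\lambda_m$. For $u\ge0$, apply Lemma 2 with $t=L+u\le L(1+u)$, $\sigma=1$ and $B=\gamma_m^{-1/2}$. With (10), this gives
$$\mathbb P\big(\max_mW_m/\lambda_m>7\theta(1+u)\big)\le Me^{-L-u}\le e^{-u}.$$
Hence $\mathbb E\max_mW_m/\lambda_m\le14\theta$.

*Step 3: the loss process.* Let $Z$ be the supremum on the left of (8) for $\mathcal G=\{\Omega\le R\}$. Step 2 gives $\mathbb EZ\le56\theta R$. By (10), members of $\mathcal G$ have $L_2$ norm at most $\theta R\sqrt{n/L}$ and sup-norm at most $\theta^2Rn/L$. By Lemma 2 with $t=L$, with probability at least $1-\delta/4$,
$$Z\le(112\theta+\sqrt2\theta+3\theta^2)R\le R/4.$$

*Step 4: the basic inequality.* By convexity, the objective (3) is no larger at $\bar f+h$ than at $\bar f$. Since $\Omega(h)\le R$,
$$\Delta(\bar f+h)-\Delta(\bar f)\le R/4+\Omega_n(\bar f)-\Omega_n(\bar f+h)\le R/4+\tfrac54\Omega(h_S)-\tfrac34\Omega(h_{S^c}).$$
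This is (9). ∎

## Appendix C: Proofs of the Lower Bounds

We need distributions whose hinge minimizers are $r$ apart while their Kullback–Leibler divergences are only of order $r^{4\kappa-2}$. As in lower bounds for convex optimization [20], we add a small linear tilt to a flat convex risk. For the hinge loss, the curvature comes from the label probabilities near the two margins, and the tilt can be placed between them. A weight $w$, in the spirit of Lewis's change of density [21], avoids any assumption on the eigenfunctions.

### C.1 The construction

In C.1 and in the proof of Theorem 3, constants depend only on $\kappa$. Put $b=1/20$, $a=b/(8\kappa)$ and $z=(z_3,\dots,z_M)$. Fix a function $w(z)\ge1$ with $\mathbb Ew^2\le2$. Consider functions
$$g(z)=\sum_{m\ge3}g_m(z_m),\qquad\max_m\|g_m\|_{K_m}\le a,\qquad\|g\|_2=r\le a.\tag{11}$$
Let $f_g=v+g(z)$, with components $(v/2,v/2,g_3,\dots,g_M)$. Then $f_g\in\mathbb B^M$. Put $G=\{z:|g(z)|\le b/2\}$.

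We define $P_g$ through $\eta_g(v,z)=P_g(Y=1\mid v,z)$. For $z\notin G$, set $\eta_g=1$, $\frac12$ or $0$ according as $f_g>1$, $|f_g|\le1$ or $f_g<-1$.

For $z\in G$, write $t=g(z)$ and $p(y)=(|y|/w(z))^{2\kappa-2}$, with $p\equiv1$ if $\kappa=1$. Set
$$\eta_g(v,z)=\begin{cases}1,&v>1+b,\\ p(y),&v=1+y,\ |y|\le b,\\ (1+\alpha_0+\alpha_1v)/2,&|v|<1-b,\\ 1-p(y),&v=-1-y,\ |y|\le b,\\0,&v<-1-b,\end{cases}$$
where $\alpha_0=\dfrac{I_0(t)}{2(1-b)}$, $\alpha_1=\dfrac{3I_1(t)}{2(1-b)^3}$, and
$$I_0(t)=\int_{-t}^tp(y)\,dy,\qquad I_1(t)=\int_{-b}^b(1+y)\big[2-p(y)(2+\mathbf 1_{y<t}+\mathbf 1_{y<-t})\big]dy.$$
We have $|I_0|\le b$ and $|I_1|\le4b$, so $\eta_g\in[\frac14,\frac34]$ on the middle interval.

Let $\eta_0$ be the function obtained from $g=0$ with the same $w$. Note that
$$|I_1(t)-I_1(0)|\le|I_0(t)|\le2|t|^{2\kappa-1}w^{2-2\kappa}.$$
Hence, for $z\in G$,
$$|\eta_g-\eta_0|\le3|g|^{2\kappa-1}w^{2-2\kappa}\,\mathbf 1_{|v|<1-b}.\tag{12}$$

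**Lemma 4.** *Under $P_g$, the function $f_g$ minimizes $\mathcal E$ over $\mathcal H^M$. Assumption A holds with a constant $c_0$ depending only on $\kappa$, and Assumption D holds with $c_3=1$.*

*Proof. Optimality.* The conditional risk is $u\mapsto\eta_g(1-u)_++(1-\eta_g)(1+u)_+$. Almost everywhere, its derivative at $u=f_g$ is
$$\sigma=-\eta_g\mathbf 1_{f_g<1}+(1-\eta_g)\mathbf 1_{f_g>-1}.$$
This vanishes when $z\notin G$ or $|v|>1+b$. In the remaining cases,
$$\sigma(1+y)=1-p(y)-p(y)\mathbf 1_{y<-t},\qquad\sigma(-1-y)=-1+p(y)+p(y)\mathbf 1_{y<t}$$
for $|y|\le b$, and $\sigma=-\alpha_0-\alpha_1v$ on the middle interval.

The two intervals around $\pm1$ contribute $I_0$ to $\int\sigma\,dv$ and $I_1$ to $\int v\sigma\,dv$. The middle interval contributes $-I_0$ and $-I_1$. Every $h\in\mathcal H^M$ is affine in $v$, so $\mathbb E[\sigma h]=0$.

Subtracting this linear term, we obtain $\mathcal E(f)-\mathcal E(f_g)=\mathbb ED\ge0$ for $f=f_g+h$, where
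$$D=\eta_g|f-1|\,\mathbf 1_{(f-1)(f_g-1)<0}+(1-\eta_g)|f+1|\,\mathbf 1_{(f+1)(f_g+1)<0}.\tag{13}$$

*Growth.* Let $f\in\mathbb B^M$ and $\|h\|_2\le1$. Fix $z\in G$, and put $v_\pm=\pm1-t$ and $H=\max_\pm|h(v_\pm,z)|$. Suppose that the maximum is attained at $v_+$; the other case is symmetric.

The slope of $f$ in $v$ lies in $[-1,1]$. Take $v=v_++u$, where $|u|\le(H\wedge b)/2$ and $u$ has the sign opposite to $h(v_+,z)$. Then $f_g-1=u$, while $f-1$ has the opposite sign and modulus at least $H/2$. Also $|u-t|\le b$. Thus $D\ge\frac H2p(u-t)$.

The integral of $|y|^{2\kappa-2}$ over any interval of length $l$ is at least $cl^{2\kappa-1}$. Therefore
$$\mathbb E[D\mid z]\ge c\,w^{2-2\kappa}(H\wedge1)^{2\kappa}.$$
Since $h$ is affine in $v$, we have $|h(v,z)|\le3H$ on $[-2,2]$. By Hölder's inequality and $\mathbb Ew^2\le2$,
$$\mathbb ED\ge c\,\mathbb E\big[\mathbf 1_Gw^{2-2\kappa}(h^2\wedge1)^\kappa\big]\ge c\,2^{1-\kappa}\big(\mathbb E[\mathbf 1_G(h^2\wedge1)]\big)^\kappa.\tag{14}$$

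The summands $h_1+h_2,h_3,\dots,h_M$ are independent, centered and bounded by $4$. Expanding the products gives
$$\mathbb Eh^4\le3\|h\|_2^4+16\|h\|_2^2\le19\|h\|_2^2,\qquad\mathbb E[h^2g^2]\le(3r^2+a^2)\|h\|_2^2\le4a^2\|h\|_2^2.$$
It follows that
$$\mathbb E[h^2\mathbf 1_{h^2>76}]\le\tfrac14\|h\|_2^2,\qquad\mathbb E[h^2\mathbf 1_{G^c}]\le\frac{16a^2}{b^2}\|h\|_2^2\le\tfrac14\|h\|_2^2.$$
So $\mathbb E[\mathbf 1_G(h^2\wedge1)]\ge\|h\|_2^2/152$, and (14) proves Assumption A.

*Correlation.* If $f_g+h\in\mathbb B^M$, then $h_1$ and $h_2$ are both nonpositive multiples of $v$. All other pairs of components are orthogonal. Hence $\|h\|_2^2\ge\sum_m\|h_m\|_2^2$. ∎

**Lemma 5.** *Let $r>0$ and $\zeta=r^{4\kappa-2}$. Let $Q$ have the same marginal as $P_g$ and conditional probability $\bar\eta=(1-\zeta)\eta_0+\zeta/2$. For every $g$ satisfying (11),*
$$\mathrm{KL}(P_g\|Q)\le48\,\mathbb E\big[|g|^{4\kappa-2}w^{4-4\kappa}\big]+Cr^{4\kappa-2}.$$

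*Proof.* Write $\mathrm{kl}$ for the Bernoulli divergence, and recall that $\mathrm{kl}(u\|u')\le(u-u')^2/(u'(1-u'))$. On $G$, (12) gives
$$\mathrm{kl}(\eta_g\|\bar\eta)\le\mathrm{kl}(\eta_g\|\eta_0)-\log(1-\zeta)\le48|g|^{4\kappa-2}w^{4-4\kappa}+2\zeta.$$
Off $G$, the divergence is at most $\log(2/\zeta)$.

The $g_m$ are independent, centered and bounded by $a$. Bennett's inequality therefore gives $\mathbb P(|g|>u)\le2(er^2/(au))^{u/a}$. At $u=b/2$ the exponent is $4\kappa$, so $\mathbb P(G^c)\le Cr^{8\kappa}$. Finally, $r^{8\kappa}\log(2/\zeta)\le C\zeta$. ∎

### C.2 Proofs of Theorem 3 and Corollary 3

**Proof of Theorem 3.** We use Fano's method. Let $\Pi$ be a symmetric, finitely supported prior on functions $g$ satisfying (11), with common $r$ and $w$. Put
$$\pi=\max_{g'\in\operatorname{supp}\Pi}\Pi\big(\langle g,g'\rangle_{L_2}>r^2/2\big)\le1/2.$$
Any open $L_2$ ball of radius $r/2$ contains $f_g$ with $\Pi$-probability at most $\pi$. So the event $\{\|\tilde f-f_g\|_2<r/2\}$ has probability at most $\pi$ when the data follow $Q^n$ independently of $g$.

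Suppose that this event has probability at least $3/4$ when the data follow $P_g^n$. The data processing inequality gives
$$n\,\mathbb E_\Pi\mathrm{KL}(P_g\|Q)\ge\mathrm{kl}(\tfrac34\|\pi)\ge\max\{0.13,\ \tfrac34\log\tfrac1\pi-\log2\}\ge\tfrac1{10}\log\tfrac1\pi.\tag{15}$$
We exhibit priors that violate (15). Put $s'=s-2\ge s/3$. Let $\psi_j$ be the $L_2$-orthonormal eigenfunctions of $k$ with $\mu_j>0$. They are orthogonal in the RKHS, with squared norms $1/\mu_j$.

*Case (i).* With independent signs $\xi_{mj}$, take
$$g=\frac r{\sqrt{s'\ell}}\sum_{m=3}^s\sum_{j=1}^\ell\xi_{mj}\psi_j(z_m),\qquad w^2=1+\frac1{s'\ell}\sum_{m=3}^s\sum_{j=1}^\ell\psi_j(z_m)^2.$$
Then $\mathbb Ew^2=2$, $\|g\|_2=r$ and $\|g_m\|_{K_m}^2\le r^2/(s'\mu_\ell)$. So (11) holds for small $c$.

Khintchine's inequality gives $\mathbb E_\Pi|g(z)|^{4\kappa-2}\le C(rw(z))^{4\kappa-2}$. By Lemma 5, the left side of (15) is at most $Cnr^{4\kappa-2}$. Hoeffding's inequality gives $\log(1/\pi)\ge s'\ell/8$. This contradicts (15) for small $c$.

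*Case (ii).* Take $w=1$. Form $s'$ disjoint groups of $q=\lfloor(M-2)/s'\rfloor\ge M/(2s)$ indices from $\{3,\dots,M\}$. From group $j$, draw a uniform index $m_j$ and a sign $\xi_j$, all independently. Set
$$g=\frac r{\sqrt{s'}}\sum_{j=1}^{s'}\xi_j\psi_1(z_{m_j}).$$
Again (11) holds for small $c$. Since $|\psi_1|\le\mu_1^{-1/2}$, Khintchine's inequality and Lemma 5 bound the left side of (15) by $Cnr^{4\kappa-2}\mu_1^{1-2\kappa}$.

The event $\langle g,g'\rangle>r^2/2$ requires agreement in both index and sign in more than $s'/2$ groups. A union bound and Hoeffding's inequality give
$$\pi\le\min\{2^{s'}(2q)^{-s'/2},\ e^{-s'/8}\}.$$
So $\log(1/\pi)$ is at least an absolute constant times $s\log(eM/s)$. This contradicts (15) for small $c$.

In both cases $P_g\in\mathcal P$ by Lemma 4. The assertion on $\Delta(\tilde f)$ follows from Lemma 1. ∎

**Proof of Corollary 3.** (a) Let $r_0=(s^{1+\tau}/n)^{1/(4\kappa-2+2\tau)}\le1$ and $\ell=\lceil(s/r_0^2)^\tau\rceil$. Then $s\mu_\ell\simeq r_0^2$ and $s\ell\simeq nr_0^{4\kappa-2}$. So a small constant multiple of $r_0$ satisfies (i). A small multiple of $(s\log(eM/s)/n)^{1/(4\kappa-2)}$ satisfies (ii). Take the larger of the two radii.

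(b) Let $\ell=\#\{j:\mu_j\ge r_n^2/s\}\ge1$. Then $r_n^2\le s\mu_\ell$. Since $L\le C\log(eM/s)$, equation (6) gives $nr_n^{4\kappa-2}\le Cs\max\{\ell,\log(eM/s)\}$. A small multiple of $r_n$ therefore satisfies (i) or (ii). ∎

### C.3 Proof of Theorem 4

Take $w=1$ and $g=(r/\sqrt{s'})\sum_{m=3}^s\psi_1(z_m)$. For small $r$, (11) holds, so $P_g\in\mathcal P$ with $f^*=f_g$. Let $\bar f=v$, with components $(v/2,v/2,0,\dots,0)$.

We first bound $\Delta(\bar f)$ using (13). For $z\in G$, the function $D$ is supported on two $v$-intervals of length $|t|$, where it is at most $|t|^{2\kappa-1}$. For $z\notin G$, we have $D\le|g|\le(2/b)^{2\kappa-1}|g|^{2\kappa}$. By Hoeffding's inequality, $g$ is sub-Gaussian with variance proxy $r^2/\mu_1$. Hence
$$\Delta(\bar f)\le C\,\mathbb E|g|^{2\kappa}\le C_1r^{2\kappa},\qquad C_1=C_1(\kappa,\mu_1).$$

Choose $r$ by $r^{2\kappa-1}=\lambda\sqrt{s'}/(9C_1)$, which is small when $s\lambda^2\le c$. Apply Proposition 1 to $\bar f$, with support $\{1,2\}$ and $R=\lambda\sqrt{s'}\,r/2$. On its event, suppose that $\|\hat f-f^*\|_2\le r/32$. By orthogonality,
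$$\Omega(\hat f-\bar f)\ge\lambda\sum_{m=3}^s\|\hat f_m\|_2\ge\lambda\sqrt{s'}\big(r-\|\hat f-f^*\|_2\big)\ge R.$$
So $\Omega(h)=R$.

For $m=1,2$ we have $\|h_m\|_{K_m}^2=3\|h_m\|_2^2$ and $\gamma_m\le1$. Both components are nonpositive multiples of $v$. Therefore
$$2\Omega(h_{\{1,2\}})\le4\lambda\|h_1+h_2\|_2\le4\lambda\|\hat f-f^*\|_2\le R/4.$$
Now (9) gives $R/4\le C_1r^{2\kappa}$, that is, $\lambda\sqrt{s'}\le8C_1r^{2\kappa-1}$. This contradicts the choice of $r$.

Thus $\|\hat f-f^*\|_2>r/32$ with probability at least $1-\delta$. By Lemma 1,
$$\Delta(\hat f)\ge c_0(r/32)^{2\kappa}\ge c\,(s\lambda^2)^{\kappa/(2\kappa-1)}.\qquad∎$$
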